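# Optimal Acceleration for Diffusion Models by Linear Multistep Samplers under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most diffusion samplers used in practice are linear: they combine score evaluations and Gaussian noise with coefficients fixed in advance. Under minimal assumptions, meaning $L^2$-accurate scores and a finite second moment, the best published rate for such samplers is of second order, and the known high-accuracy methods rely on rejection sampling. We construct a linear multistep sampler that attains total variation error $\varepsilon+\widetilde O(\varepsilon_{\mathsf{score}})$ with $d\cdot\mathrm{polylog}(d/\varepsilon)$ score evaluations, at most one per noise level. Up to logarithmic factors, no algorithm with the same Hellinger guarantee uses fewer. The sampler perturbs several queries by multiples of one Gaussian vector and extrapolates the replies to zero perturbation. Redesigning the noise is necessary: with the noise of DDPM, no stable choice of multistep coefficients exceeds second order. The construction also gives a pathwise guarantee for inverting the probability flow ODE.

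## 1 Introduction

A diffusion model generates a sample by repeatedly evaluating a learned score function, and these evaluations dominate its cost. The standard samplers, including DDPM (Ho et al., 2020), DDIM (Song et al., 2021), DPM-Solver++ (Lu et al., 2022) and SA-Solver (Xue et al., 2023), have a common form. Every query point, and the output, is a fixed linear combination of earlier replies and Gaussian vectors. We call such samplers *linear*.

Suppose only that the data have a finite second moment and that the score estimates are accurate in $L^2$. DDPM then reaches total variation error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps (Li and Yan, 2025). Higher order is delicate, because an $L^2$ guarantee says nothing about the particular intermediate points that a solver constructs.

Li and Cai (2024) overcame this difficulty at second order. They add one small Gaussian vector to two query points and subtract the replies. The perturbation makes each query typical, and its effect cancels to leading order. Jain and Yin (2027) sharpened the resulting complexity to $\widetilde O(d/\sqrt\varepsilon)$.

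Published results beyond second order take one of two routes (Table 1).

- *Stronger assumptions.* High-order ODE solvers have been analyzed when the Jacobians of the estimates are also accurate (Li et al., 2025; Wei and Huang, 2026). Gatmiry et al. (2026) instead assume Lipschitz estimates with subexponential errors.
- *Nonlinear algorithms.* Chen et al. (2026a) obtain polylogarithmic dependence on $1/\varepsilon$ by accepting or rejecting proposals according to the replies. Chen et al. (2026b) and Wang and Zhang (2026) also adapt the step sizes to the trajectory.

The shared perturbation of Li and Cai suggests a third route, and raises the following question.

> *Can reusing noise make a linear sampler as efficient as rejection sampling under minimal assumptions?*

| Sampler | Evaluations | Linear | Additional requirement |
|---|---|---|---|
| Li and Yan (2025) | $d/\varepsilon$ | yes | none |
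| Li and Cai (2024) | $d^{5/4}/\sqrt\varepsilon+d^{3/2}$ | except for clipping | none |
| Jain and Yin (2027) | $d/\sqrt\varepsilon$ | yes | none |
| Li et al. (2025) | $d^{1+2/p}/\varepsilon^{1/p}$ | yes | accurate Jacobians |
| Chen et al. (2026a) | $d_\star$ | no | none |
| Chen et al. (2026b) | $\sqrt{d_\star}+\eta d_\star$ | no | score error smaller by a factor $\sqrt\eta$ |
| **This paper** | $d_\star$ | **yes** | **none** |

*Table 1: Evaluations for total variation error $\varepsilon$, ignoring logarithmic factors. Here $d_\star\le d$ is the intrinsic dimension.*

### 1.1 Contributions

The answer is yes, and we prove three results.

1. A linear multistep sampler reaches error $\varepsilon+\widetilde O(\varepsilon_{\mathsf{score}})$ in $\widetilde O(d_\star)$ steps (Theorem 1). It visits the noise levels in order and uses no clipping, rejection or adaptivity. This improves the accuracy dependence of Jain and Yin (2027) exponentially, and its dimension dependence matches a lower bound that holds for all algorithms.
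2. A stable multistep sampler that keeps the noise of DDPM has worst-case error $\widetilde\Omega(T^{-2})$ after $T$ steps, even with exact scores and unlimited memory (Theorem 2).
3. Run in the opposite direction, the solver computes the latent code of a data point to Euclidean error $\widetilde O(\varepsilon_{\mathsf{score}})$, provided that $\varepsilon_{\mathsf{score}}$ is below $d_\star^{-1/2}$ by a polylogarithmic factor (Theorem 3).

### 1.2 Other related work

**Noise injection.** Without injected noise, $L^2$ accuracy does not control the total variation error of the ODE sampler (Li et al., 2024). Alternating the ODE with forward noising is the Restart scheme of Xu et al. (2023). Using the exact version of this scheme as a reference chain follows Li and Cai (2024).

Jain and Yin (2027) query an antithetic pair of re-noised points, which have exactly the forward marginals. Wang and Zhang (2026) fit a polynomial along the same re-noising curve that we use, in order to estimate a Jacobian–vector product. They also perturb the queries of an ODE predictor, and remove the resulting bias by rejection.

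**Extrapolation.** Recovering a value from randomly perturbed queries on a line is the self-correction idea of Beaver and Feigenbaum (1990) and Lipton (1991). It also resembles zero-noise extrapolation (Temme et al., 2017). Well-conditioned Richardson extrapolation appears in Low et al. (2019). Analyticity of the true score underlies several of the high-accuracy results above.

**Lower bounds.** Xun and Price (2026), Chen et al. (2026b) and Wang and Zhang (2026) bound the number of queries of arbitrary algorithms from below. The quadrature error behind Theorem 2 is the one in the pathwise barrier of Clark and Cameron (1980). We show that it is also visible in the law of the output.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants, and tildes hide logarithmic factors. The squared Hellinger distance is $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\mathsf{TV}^2\le\mathsf H^2\le\mathsf{KL}$.

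### 1.4 Organization

Section 2 sets up the problem, and Section 3 describes the sampler and the results. Section 4 proves Theorems 1 and 3, and Section 5 lists open questions. The appendices prove the lemmas and Theorem 2.

## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** Let $X_0$ follow the data distribution on $\mathbb R^d$, and let $W\sim\mathcal N(0,I_d)$ be independent of it. Given $1>\bar\alpha_1>\dots>\bar\alpha_T>0$, set
$$X_t=\sqrt{\bar\alpha_t}\,X_0+\sqrt{1-\bar\alpha_t}\,W,\qquad s_t^\star=\nabla\log p_{X_t}.$$
The goal is to sample from the early-stopped law $p_{X_1}$.

We work with the rescaled variables
$$V_u=uX_0+W,\qquad u_t=\sqrt{\bar\alpha_t/(1-\bar\alpha_t)},\qquad X_t=\sqrt{1-\bar\alpha_t}\,V_{u_t}.$$
Let $q_u$ be the law of $V_u$. Re-noising lowers the level exactly. If $u'<u$ and $Z$ is an independent standard Gaussian vector, then
$$\frac{u'}{u}V_u+\sqrt{1-(u'/u)^2}\,Z\sim q_{u'}.\tag{1}$$

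**Probability flow.** The denoiser $m_u^\star(v)=\mathbb E[X_0\mid V_u=v]$ is smooth in $(u,v)$. It grows at most linearly, since $\|v-um_u^\star(v)\|^2\le\mathbb E\|v-uX_0\|^2$. Hence the ODE
$$\mathrm dv/\mathrm du=m_u^\star(v)\tag{2}$$
has a global flow $\Phi_{u\to u'}$. The laws $q_u$ solve its continuity equation, so $\Phi_{u\to u'}$ maps $q_u$ to $q_{u'}$. Euler's method for (2) is DDIM.

Since $\nabla m_u^\star(v)=u\,\mathsf{Cov}(X_0\mid V_u=v)\succeq0$, the distance between two solutions is nondecreasing in $u$. Therefore
$$\Phi_{u\to u'}\text{ is 1-Lipschitz whenever }u'\le u.\tag{3}$$

**Definition 1.** Given score estimates $s_1,\dots,s_T$, a *linear multistep sampler* computes
$$Y_t=\sum_{k>t}a_{t,k}\,s_k(Y_k)+\sum_i c_{t,i}Z_i,\qquad t=T,\dots,1,$$
and outputs $Y_1$. The $Z_i$ are finitely many independent standard Gaussian vectors. The scalars $a_{t,k},c_{t,i}$ are deterministic and depend on neither the data nor the estimates.

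### 2.2 Assumptions

By Tweedie's formula, $s_t$ corresponds to the denoiser
$$m_t(v)=u_t^{-1}\Big(v+\sqrt{1-\bar\alpha_t}\;s_t\big(\sqrt{1-\bar\alpha_t}\,v\big)\Big).$$

**Assumption 1.** The estimates are Borel functions with finite average error $\varepsilon_{\mathsf{score}}^2=\frac1T\sum_{t=1}^T\varepsilon_t^2$, where
$$\varepsilon_t^2=(1-\bar\alpha_t)\,\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2=u_t^2\,\mathbb E\|m_t(V_{u_t})-m^\star_{u_t}(V_{u_t})\|^2 .$$

This quantity is at most the unweighted average used by Li and Cai (2024).

**Assumption 2.** The second moment $M=\mathbb E\|X_0\|^2$ is finite.

Let $\mathsf N(\varrho)\in[1,\infty]$ be the number of balls of radius $\varrho$ needed to cover the support of $X_0$. Following Chen et al. (2026a), up to a constant factor, define the intrinsic dimension
$$d_\star=\min\Big\{d,\ 1+\inf_{\varrho>0}\big(\log\mathsf N(\varrho)+u_1^2\varrho^2\big)\Big\}.$$

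## 3 Main results

### 3.1 Accelerated sampler

**Learning rate schedule.** Fix an integer $K\ge2$, the order of the method. We allow any schedule with
$$u_1\ge4u_T\qquad\text{and}\qquad 0<\log\frac{u_{t-1}}{u_t}\le h:=\frac KT\quad(2\le t\le T).\tag{4}$$
The schedule of Li and Cai (2024) qualifies with $K\asymp\log T$. Set
$$n_0=4K^2,\qquad N=n_0^2,\qquad b=\sqrt{8KNh},\qquad \ell=2N^2b^2=2^{16}K^{13}h.$$

**Extrapolation weights.** Call a finite set $\mathcal S\subset(0,1]$ *dense* if every point of $[0,1]$ lies within $1/n_0$ of it. Lemma 1 provides weights $(w_s)_{s\in\mathcal S}$, at most $K+1$ of them nonzero, such that
$$\sum_s|w_s|\le2\qquad\text{and}\qquad\sum_sw_sf(s)=f(0)\quad\text{for every polynomial $f$ of degree at most }K.\tag{5}$$
In particular, the weights sum to one. They are computed once, by a linear program of size $\mathrm{poly}(K)$.

**Sampling procedure.** The sampler has three layers.

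*Extrapolating in the noise.* The routine $\mathsf{Denoise}(v,u)$ estimates $m_u^\star(v)$. For a level $t$ with $u_t<u$, put $\beta_t=\sqrt{1-(u_t/u)^2}$. Each call is assigned $n_0$ levels in advance, one for each $i=1,\dots,n_0$, with
$$\frac{i-1/2}{n_0}<\frac{\beta_t}{b}\le\frac{i}{n_0}.\tag{6}$$
The numbers $\beta_t/b$ form a dense set. Let $w_t$ be its weights. The call draws a *single* fresh vector $Z\sim\mathcal N(0,I_d)$ and returns
$$\mathsf{Denoise}(v,u)=\sum_tw_t\,m_t(v_t),\qquad v_t=\frac{u_t}{u}\,v+\beta_tZ.\tag{7}$$

*Extrapolating in the step size.* The set $\{n_0/n:n_0\le n\le N\}$ is dense. Let $\omega_n$ be its weights. The routine $\mathsf{Solve}_\pm(v,U)$ approximates $\Phi_{U\to U(1\pm\ell)}(v)$. For each $n$ with $\omega_n\ne0$, it runs $n$ Euler steps from $v^{(n)}_0=v$:
$$v^{(n)}_{k+1}=v^{(n)}_k\pm\frac{U\ell}{n}\,\mathsf{Denoise}\Big(v^{(n)}_k,\ U\big(1\pm\tfrac{k\ell}{n}\big)\Big),\qquad 0\le k<n.\tag{8}$$
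It returns $\sum_n\omega_nv^{(n)}_n$. We call one execution of $\mathsf{Solve}_\pm$ a *block*.

*Re-noising between blocks.* Let
$$g=1+\ell-\frac{\ell}{2N},\qquad \kappa=\frac{g}{1+\ell},\qquad U_j=u_1g^{j-J},$$
where $J$ is the largest integer with $u_1g^{-J}\ge2u_T$. Starting from $\widehat V_0\sim\mathcal N(0,I_d)$, iterate
$$\widehat V_{j+1}=\kappa\,\mathsf{Solve}_+(\widehat V_j,U_j)+\sqrt{1-\kappa^2}\,Z'_j,\qquad 0\le j<J,\tag{9}$$
with fresh standard Gaussian vectors $Z_j'$. The output is $Y_1=\sqrt{1-\bar\alpha_1}\,\widehat V_J$.

Each point $v_t$ in (7), taken alone, resembles a sample of the forward process, so Assumption 1 applies to it. Taken together, the points lie on one smooth curve through $v$, so the weights remove the perturbation to order $K$.

### 3.2 Convergence guarantee

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 1 and 2 hold, that the schedule obeys (4), and that*
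$$T\ge C_0(d_\star+K)K^{27}.\tag{10}$$
*Then the levels in (6) can be assigned so that (9) is a linear multistep sampler whose coefficients depend only on $K$ and the schedule. Its output satisfies*
$$\mathsf{TV}(p_{X_1},p_{Y_1})\le\mathsf H(p_{X_1},p_{Y_1})\lesssim u_T\sqrt M+\sqrt T\,e^{-K/2}+K^{14}\varepsilon_{\mathsf{score}}.$$

The theorem has the following consequences.

1. *Iteration complexity.* Fix an accuracy $\varepsilon$ and an early-stopping variance $\delta$, both in $(0,1/2)$. Use a geometric schedule from $u_T=\varepsilon/(4+\sqrt M)$ to $u_1=\delta^{-1/2}$, and take $K=\lceil C\log\frac{d+M}{\varepsilon\delta}\rceil$. Then
$$T=d_\star\cdot\mathrm{polylog}\frac{d+M}{\varepsilon\delta}$$
steps give error $O(\varepsilon)+\widetilde O(\varepsilon_{\mathsf{score}})$. The sampler does not need to know $\varepsilon_{\mathsf{score}}$.

2. *Optimality.* Let $\eta\in(0,1]$ and $0<\epsilon\le\sqrt\eta/10$. Consider any algorithm that guarantees Hellinger error $\epsilon/\sqrt\eta$ whenever $M\le d$ and the error at every noise level is at most $\epsilon$. Chen et al. (2026b, Theorem 1.2) show that it needs $\Omega(\eta d)$ queries in the worst case. Theorem 1 gives such a guarantee with polylogarithmic $1/\eta$, so its query count is optimal up to logarithmic factors. When the scores are much more accurate than the desired output, their adaptive sampler uses fewer queries than ours.

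3. *No regularity of the estimates.* The functions $s_t$ may be discontinuous, unbounded, and unrelated across levels.

### 3.3 A second-order barrier for the noise of DDPM

Multistep SDE solvers usually keep the noise of DDPM and change only the weights on past denoiser values. In the variables $v_t=Y_t/\sqrt{1-\bar\alpha_t}$, they read
$$u_tv_t=B(u_t^2)+\sum_{k>t}A_{t,k}\,m_k(v_k),\qquad t=T,\dots,1,\tag{11}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$.

DDPM with the posterior variance has $A_{t,k}=u_{k-1}^2-u_k^2$. The multistep SDE version of DPM-Solver++ also has this form. We measure stability by a number $L\ge1$ such that $\sum_k|A_{t,k}|\le Lu_1^2$ for all $t$. For DDPM one can take $L=1$.

**Theorem 2.** *For every $d\ge1$, every schedule with $T\ge2$, and every sampler (11) run with exact scores, there is a data distribution supported on two points for which*
$$\mathsf{TV}(p_{X_1},p_{Y_1})\ge\frac{c}{T^2L^8\log^{14}(2LT)}.$$

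Equation (11) starts from $Y_T\sim\mathcal N(0,(1-\bar\alpha_T)I_d)$. The proof uses a single coordinate, so starting from $\mathcal N(0,I_d)$ lowers the bound by at most $O(\bar\alpha_T)$.

### 3.4 Inverting the probability flow

DDIM inversion encodes a data point by solving (2) toward small $u$. Plain Euler steps have no guarantee under Assumption 1. An arbitrarily small error can round one iterate onto a lattice, and the next estimate is unconstrained on that null set.

Our solver avoids this failure. Let $J'$ be the largest integer with $U'=u_1(1-\ell)^{J'}\ge2u_T$. Given $V\sim q_{u_1}$, apply $\mathsf{Solve}_-$ successively at the levels $u_1(1-\ell)^j$ for $0\le j<J'$, with no re-noising. Call the result $\mathsf{Encode}(V)$.

**Theorem 3.** *Under the conditions of Theorem 1, $\mathsf{Encode}$ evaluates each $s_t$ at most once. For every $0<\rho\le\sqrt{K/T}$,*
$$\mathbb P\big\{\|\mathsf{Encode}(V)-\Phi_{u_1\to U'}(V)\|>\rho\big\}\lesssim\frac{K^{15}\varepsilon_{\mathsf{score}}^2+Te^{-K}}{\rho^2}.$$

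## 4 Analysis

### 4.1 Preliminaries

The lemmas of this section are proved in Appendix A.

**Preparation.** Put $r^2=C_r(d_\star+K)$, where $C_r$ is a large absolute constant fixed in Lemma 4. By (10), we can make all the quantities
$$r\sqrt h,\qquad r\ell/\sqrt h,\qquad r^2\ell,\qquad Krb\tag{12}$$
smaller than any prescribed absolute constant by increasing $C_0$.

**Properties of the coefficients.**

**Lemma 1.** *Every dense set has weights that satisfy (5), at most $K+1$ of which are nonzero.*

**Lemma 2.** *In both the sampler and the encoder, the levels in (6) can be assigned so that no level is used twice. They satisfy $\beta_t\ge\sqrt{2Kh}$. With this assignment, (9) has the form of Definition 1.*

**Accumulation of errors.** We use a chain rule that goes back to Jayram (2009).

**Lemma 3.** *Let $P$ and $Q$ be laws of a finite sequence, with positive densities. Let $P_j,Q_j$ be the conditional laws of the $j$th term given its predecessors. Then*
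$$\mathsf H^2(P,Q)\lesssim\sum_j\mathbb E_P\,\mathsf H^2(P_j,Q_j).$$

### 4.2 Step 1: comparing with an exact chain

Define $V^{\mathsf{aux}}_0\sim q_{U_0}$ and
$$V^{\mathsf{aux}}_{j+1}=\kappa\,\Phi_{U_j\to U_j(1+\ell)}(V^{\mathsf{aux}}_j)+\sqrt{1-\kappa^2}\,Z_j'.$$
By (1), $V_j^{\mathsf{aux}}\sim q_{U_j}$ for every $j$. Since $U_0\le4u_T$, convexity of the KL divergence gives
$$\mathsf H^2\big(q_{U_0},\mathcal N(0,I_d)\big)\le U_0^2M/2\le8u_T^2M.$$

The re-noising variance satisfies $1-\kappa^2\ge\ell/(4N)\ge h$. Two Gaussians with covariance $\sigma^2I_d$ and means at distance $x$ have $\mathsf H^2\le\min\{2,x^2/(4\sigma^2)\}$.

Apply Lemma 3, then use convexity of $\mathsf H^2$ to average over the noise drawn inside each block. By data processing,
$$\mathsf H^2(p_{X_1},p_{Y_1})\lesssim u_T^2M+\frac1h\sum_{j<J}\mathbb E\min\Big\{h,\big\|\mathsf{Solve}_+(V_j^{\mathsf{aux}},U_j)-\Phi_{U_j\to U_j(1+\ell)}(V_j^{\mathsf{aux}})\big\|^2\Big\}.\tag{13}$$

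### 4.3 Step 2: controlling the error of one block

The following estimate allows a slightly inaccurate starting point, which Theorem 3 requires.

**Proposition 1.** *Consider a block of the sampler or the encoder. Let $U$ be its initial level and $\mathcal T$ the set of levels assigned to it. Let $(V,\widehat V)$ be independent of the noise drawn in the block, with $V\sim q_U$. Then*
$$\mathbb E\Big[\min\big\{h,\|\mathsf{Solve}_\pm(\widehat V,U)-\Phi_{U\to U(1\pm\ell)}(\widehat V)\|^2\big\}\,\mathbf 1\big\{\|\widehat V-V\|\le\sqrt h\big\}\Big]\lesssim\ell^2\sum_{t\in\mathcal T}\varepsilon_t^2+h|\mathcal T|e^{-K}.$$

The rest of this subsection proves the proposition.

**Step 2.1: extending the true denoiser to complex arguments.** For the analysis only, draw $X_0'$ from the posterior of $X_0$ given $V_U=V$, conditionally independently of everything else. Set $W'=V-UX_0'$. Describe a level $u$ and a point $v$ by local coordinates $(y,\tau)$:
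$$u=U(1+\tau),\qquad v=W'+uX_0'+y.$$
For a vector $Z$, define
$$\mu_Z(y,\tau,\beta)=U\Big(m^\star_{u\sqrt{1-\beta^2}}\big(\sqrt{1-\beta^2}\,v+\beta Z\big)-X_0'\Big).$$
The function $\mu(y,\tau)=\mu_Z(y,\tau,0)$ does not depend on $Z$, and (2) becomes $\mathrm dy/\mathrm d\tau=\mu(y,\tau)$.

The change of coordinates is affine. It therefore commutes with Euler steps and with combinations whose weights sum to one. The points $V$ and $\widehat V$ correspond to $y=0$ and $y=y_0:=\widehat V-V$.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $Z\sim\mathcal N(0,I_d)$ be independent of $(V,X_0')$. With probability at least $1-2e^{-K}$, the map $\mu_Z$ extends holomorphically to*
$$\mathcal D=\Big\{(y,\tau,\beta)\in\mathbb C^{d+2}:\ \|y\|<\frac{c_0}{r},\ |\tau|<\frac{c_0}{r^2},\ |\beta|<\frac{c_0}{Kr}\Big\}$$
*and satisfies $\|\mu_Z\|\le Cr$ there.*

Let $\mathcal G_1$ be the event that this conclusion holds for the vector $Z$ of every call in the block. Then $\mathbb P(\mathcal G_1^{\mathrm c})\le2|\mathcal T|e^{-K}$.

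On $\mathcal G_1$, Cauchy's estimate and (12) show that $\mu$ is $Cr^2$-Lipschitz in $y$ for $\|y\|\le2\sqrt h$ and $|\tau|\le\ell$. The exact trajectory from $V$ satisfies $\|y\|\le Cr\ell\le\sqrt h$ throughout the block.

**Step 2.2: bounding the two extrapolation errors.** Work on $\mathcal G_1$, and suppose $\|y_0\|\le\sqrt h$.

Fix $\|y\|\le2\sqrt h$ and $|\tau|\le\ell$. By (12), the map $\beta\mapsto\mu_Z(y,\tau,\beta)$ is holomorphic and bounded by $Cr$ on $|\beta|\le10b$. Its Taylor polynomial of degree $K$ therefore has error $O(re^{-K})$ on $[0,b]$. By (5),
$$\Big\|\sum_tw_t\,\mu_Z(y,\tau,\beta_t)-\mu(y,\tau)\Big\|\lesssim re^{-K}.\tag{14}$$

Next consider Euler's method with the true drift and a complex step $z$:
$$y_{k+1}=y_k+z\,\mu(y_k,kz).$$
The coefficient of $z^j$ in $y_k$ is a polynomial in $k$ of degree at most $j$. This is clear for $j=0$. If it holds below $j$, then the coefficient of $z^{j-1}$ in $\mu(y_k,kz)$ is a polynomial in $k$ of degree at most $j-1$. Summing over the steps raises the degree by at most one.

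Let $E_n(\zeta)$ be the value of $y_n$ when $z=\zeta/n$. It follows that the coefficient of $\zeta^j$ in $E_n$ is a fixed polynomial in $1/n$ of degree at most $j$.

For $|\zeta|\le10\ell$, induction gives $\|y_k-y_0\|\le10Cr\ell\le\sqrt h$ for all $k\le n$. Thus $E_n-y_0$ is holomorphic and bounded by $\sqrt h$ on this disc. Truncating its Taylor series at degree $K$ yields a polynomial $\Pi$ of degree at most $K$ with
$$\|E_n(\pm\ell)-\Pi(1/n)\|\lesssim\sqrt h\,e^{-K}\qquad\text{for all }n\ge1.$$
As $n\to\infty$, the point $E_n(\pm\ell)$ tends to the endpoint $E_\infty$ of the exact solution from $y_0$. Hence the same bound holds for $E_\infty-\Pi(0)$, and (5) gives
$$\Big\|\sum_n\omega_nE_n(\pm\ell)-E_\infty\Big\|\lesssim\sqrt h\,e^{-K}.\tag{15}$$

**Step 2.3: transferring the score error to the query points.** Consider a call $\mathsf{Denoise}(v,u)$ in the block, with vector $Z$, and one of its levels $t$. Let $\bar v=\Phi_{U\to u}(V)$ and
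$$\delta_t=\frac{u_t}{u}\cdot\frac{v-\bar v}{\beta_t},\qquad\text{so that}\qquad v_t=\frac{u_t}{u}\bar v+\beta_t(Z+\delta_t).$$
The pair $(\bar v,\delta_t)$ is independent of $Z$. By (1), $\frac{u_t}{u}\bar v+\beta_tZ\sim q_{u_t}$. Define
$$\mathcal A_t=\{\|v-\bar v\|\le3\sqrt h\},\qquad\mathcal B_t=\{\langle\delta_t,Z\rangle\le3\}.$$

On $\mathcal A_t$, Lemma 2 gives $\|\delta_t\|^2\le9/(2K)$. The Gaussian tail bound then yields $\mathbb P(\mathcal A_t\setminus\mathcal B_t)\le e^{-K}$.

On $\mathcal A_t\cap\mathcal B_t$, the density ratio of $\mathcal N(\delta_t,I_d)$ to $\mathcal N(0,I_d)$ at $Z+\delta_t$ is
$$\exp\big(\langle\delta_t,Z\rangle+\|\delta_t\|^2/2\big)\le e^5.$$
Put $e_t=U(m_t-m^\star_{u_t})(v_t)$. Condition on $(v,\bar v)$, change measure, and use $U\le2u_t$. This gives
$$\mathbb E\big[\|e_t\|^2\,\mathbf 1_{\mathcal A_t\cap\mathcal B_t}\big]\le4e^5\varepsilon_t^2.$$

Let $\mathcal G$ be the event that $\mathcal G_1$ holds and that none of the events $\mathcal A_t\setminus\mathcal B_t$ occurs. Let $\mathcal E^2=\sum_{t\in\mathcal T}\|e_t\|^2\mathbf 1_{\mathcal A_t\cap\mathcal B_t}$. We have shown that
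$$\mathbb P(\mathcal G^{\mathrm c})\le3|\mathcal T|e^{-K},\qquad\mathbb E\,\mathcal E^2\lesssim\sum_{t\in\mathcal T}\varepsilon_t^2.\tag{16}$$

**Step 2.4: propagating the errors.** Suppose that $\mathcal G$ holds, $\|y_0\|\le\sqrt h$ and $\ell\mathcal E\le\sqrt h/4$. We claim that every iterate in (8) has $\|y\|\le2\sqrt h$.

Assume this for the iterates $0,\dots,k$ of one run. Each lies within $3\sqrt h$ of the exact trajectory from $V$. So $\mathcal A_t\cap\mathcal B_t$ holds for all of their queries, and $\|e_t\|\le\mathcal E$ for these queries. In local coordinates, each of these calls returns
$$\sum_tw_t\big(\mu_Z(y,\tau,\beta_t)+e_t\big),$$
which has norm at most $2(Cr+\mathcal E)$. Iterate $k+1$ therefore has norm at most $\sqrt h+2\ell(Cr+\mathcal E)\le2\sqrt h$. This proves the claim.

By (14), every call now returns $\mu(y,\tau)$ up to an error $O(\mathcal E+re^{-K})$. Since $r^2\ell\le1$, the discrete Grönwall inequality places the endpoint of run $n$ within $C\ell(\mathcal E+re^{-K})$ of $E_n(\pm\ell)$. Together with (12) and (15), this bounds the error of the block by $C(\ell\mathcal E+\sqrt h\,e^{-K})$.

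If instead $\ell\mathcal E>\sqrt h/4$, then $h\le16\ell^2\mathcal E^2$. In all cases, the integrand in Proposition 1 is at most
$$C\ell^2\mathcal E^2+Che^{-K}+h\,\mathbf 1_{\mathcal G^{\mathrm c}}.$$
Taking expectations and using (16) proves the proposition. ∎

### 4.4 Step 3: summing over the blocks

**Proof of Theorem 1.** Apply Proposition 1 with $\widehat V=V=V_j^{\mathsf{aux}}$ to each term of (13). Different blocks use disjoint sets of levels, so
$$\mathsf H^2(p_{X_1},p_{Y_1})\lesssim u_T^2M+\frac{\ell^2}{h}\,T\varepsilon_{\mathsf{score}}^2+Te^{-K}.$$
Since $\ell^2T/h=2^{32}K^{27}$, the error bound follows. Lemma 2 gives the multistep form. ∎

**Proof of Theorem 3.** Let $V_j$ and $\widehat V_j$ be the exact and computed points after $j$ blocks of the encoder. Set $D_j=\min\{\sqrt h,\|\widehat V_j-V_j\|\}$, so that $D_0=0$. Let $R_j\ge0$ be the square root of the integrand of Proposition 1 for the pair $(V_j,\widehat V_j)$.

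We have $D_{j+1}\le D_j+R_j$. This is trivial if $D_j=\sqrt h$, and otherwise follows from (3) and the triangle inequality. Also $J'\ell\le\log(u_1/u_T)\le K$. The Cauchy–Schwarz inequality and Proposition 1 give
$$\mathbb ED_{J'}^2\le J'\sum_{j<J'}\mathbb ER_j^2\lesssim\frac K\ell\big(\ell^2T\varepsilon_{\mathsf{score}}^2+hTe^{-K}\big)\lesssim K^{15}\varepsilon_{\mathsf{score}}^2+Te^{-K}.$$
Markov's inequality finishes the proof. ∎

## 5 Discussion

When the output is to be about as accurate as the scores, fixed coefficients and Gaussian noise attain the optimal query complexity up to logarithmic factors. The powers of $K$ in Theorem 1 are large and have not been optimized, so we make no claim of practical speed. The guarantee is in Hellinger distance, whereas the second-order samplers of Li and Cai and of Jain and Yin also control the KL divergence.

Three questions remain open.

- Can a multistep sampler replace the factor $K^{14}$ by the $\sqrt K$ of DDPM?
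- Can a linear sampler use $d^{1-c}$ evaluations when the scores are very accurate?
- Which noise correlations, other than that of (11), force a finite order?

## A Proof of lemmas for Theorems 1 and 3

### A.1 Proof of Lemma 1

For a polynomial $f$ of degree at most $K$, Markov's polynomial inequality states that
$$\max_{[0,1]}|f'|\le2K^2\max_{[0,1]}|f|.$$
Compare a maximizer of $|f|$ with a point of $\mathcal S$ at distance at most $1/(4K^2)$. This gives $|f(0)|\le\max_{[0,1]}|f|\le2\max_{\mathcal S}|f|$.

By duality, the linear program that minimizes $\sum_s|w_s|$ subject to the $K+1$ moment equations in (5) has value at most $2$. A basic optimal solution has at most $K+1$ nonzero entries. ∎

### A.2 Proof of Lemma 2

Call $u$ a *node* if $\mathsf{Denoise}$ is called at level $u$. The nodes are deterministic and lie in $[2u_T,u_1]$.

Distinct fractions with denominators at most $N$ differ by at least $N^{-2}$. So distinct nodes of a block starting at $U$ differ by at least $U\ell/N^2$. The first node of the next block is at distance at least $U\ell/(2N)$ from all of them. Consecutive nodes therefore have ratio at least $1+\ell/(2N^2)=1+b^2$.

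A call at $u$ only uses levels in the window $[u\sqrt{1-b^2},u)$. Because $b$ is small, the windows of distinct nodes are disjoint and lie in $[u_T,u_1]$.

We have $\log u_t=\log u+\frac12\log(1-\beta_t^2)$. Condition (6) thus describes an interval of values of $\log u_t$ whose length is at least
$$\frac{b^2}{2N}\big(i^2-(i-\tfrac12)^2\big)\ge3Kh.$$
By (4), this interval contains at least $K+1$ levels. Each node receives at most $K+1$ calls, one per run, so the calls can be given distinct levels. Condition (6) also gives $\beta_t\ge b/(2n_0)=\sqrt{2Kh}$.

In the sampler, a query at a node depends only on replies at smaller nodes. Those replies have larger indices $t$. Every operation is linear with deterministic scalar coefficients. Taking $Y_t=\sqrt{1-\bar\alpha_t}\,v_t$ at the assigned levels gives the form of Definition 1, with coefficient zero on the scores at all other levels. ∎

### A.3 Proof of Lemma 3

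Let $\psi(x)=2x^2/(1+x^2)$ for $x\ge0$. Then $\psi(1)=1$, $0\le\psi(x)\le\min\{x,2\}$ and $0\le x\psi'(x)\le1$. Moreover, $x^2\psi''(x)$ is bounded. Hence, for all $x,l\ge0$,
$$\psi(xl)\ge\psi(x)+x\psi'(x)(l-1)-C(l-1)^2.$$
This follows from Taylor's theorem for $l\ge1/2$, and from boundedness for $l<1/2$.

Let $l_j$ be the square root of the density ratio of $Q_j$ to $P_j$ at the $j$th term. Under $P$ and given the past, $l_j-1$ has mean $-\frac12\mathsf H^2(P_j,Q_j)$ and second moment $\mathsf H^2(P_j,Q_j)$. Applying the inequality successively gives
$$1-\tfrac12\mathsf H^2(P,Q)=\mathbb E_P\prod_jl_j\ge\mathbb E_P\,\psi\Big(\prod_jl_j\Big)\ge1-C'\sum_j\mathbb E_P\,\mathsf H^2(P_j,Q_j).\qquad∎$$

### A.4 Proof of Lemma 4

**Concentration of the posterior.** Write $V=UX_0+W=UX_0'+W'$, with $X_0$ and $X_0'$ conditionally independent given $V$. The pairs $(X_0,W)$ and $(X_0',W')$ are exchangeable. Put $\theta=U(X_0-X_0')=W'-W$.

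We claim that for each $x\ge1$ there is $R\lesssim\sqrt{d_\star+x}$ such that, with probability at least $1-8e^{-x}$,
$$\max\{|\langle\theta,W\rangle|,|\langle\theta,W'\rangle|\}\le R(\|\theta\|+R).\tag{17}$$
If $d_\star=d$, this follows from Gaussian concentration of $\|W\|$ and $\|W'\|$.

Otherwise, choose a $\varrho$-net $\mathcal C$ of the support with $\log|\mathcal C|+U^2\varrho^2\le d_\star$. Let $x'\in\mathcal C$ be nearest to $X_0'$, and put $\nu=U(X_0'-x')$, so that $\|\nu\|\le U\varrho$. Then
$$\langle\theta,W\rangle=\langle U(X_0-x'),W\rangle-\langle\nu,W'\rangle+\langle\nu,\theta\rangle.$$
Let $a=\sqrt{2\log|\mathcal C|+2x}$.

- Since $W$ is independent of $X_0$, a union bound over $\mathcal C$ bounds the modulus of the first term by $a(\|\theta\|+U\varrho)$, except with probability $2e^{-x}$.
- Since $W'$ is independent of $\nu$, the second term has modulus at most $aU\varrho$, except with probability $2e^{-x}$.
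- The third term has modulus at most $U\varrho\|\theta\|$.

Exchanging the two pairs handles $\langle\theta,W'\rangle$. This proves (17) with $R=a+U\varrho$.

Because $\|\theta\|^2=\langle\theta,W'\rangle-\langle\theta,W\rangle$, inequality (17) implies $\|\theta\|\le3R$ and $|\langle\theta,W'\rangle|\le4R^2$. Integrating the tail bound gives
$$\mathbb E\exp\big(c(\|\theta\|^2+|\langle\theta,W'\rangle|)\big)\le e^{Cd_\star}.$$

Let $\pi$ be the law of $\theta$ given $(V,X_0')$, and define
$$\Lambda(\theta)=\frac{\|\theta\|^2+|\langle\theta,W'\rangle|}{r^2},\qquad\Lambda_Z(\theta)=\frac{|\langle\theta,Z\rangle|}{4Kr}.$$
By Markov's inequality, $\int e^{cr^2\Lambda}\,\mathrm d\pi\le e^{Cd_\star+K}$ except with probability $e^{-K}$. For large $C_r$, Jensen's inequality turns this into $\int e^{\Lambda}\,\mathrm d\pi\le2$.

On that event,
$$\mathbb E_Z\int e^{|\langle\theta,Z\rangle|/r}\,\mathrm d\pi\le2\int e^{\|\theta\|^2/(2r^2)}\,\mathrm d\pi\le4.$$
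The same two inequalities give $\int e^{\Lambda_Z}\,\mathrm d\pi\le(4e^K)^{1/(4K)}\le2$, except with a further probability $e^{-K}$.

Put $\Omega=1+\Lambda+\Lambda_Z$. By the Cauchy–Schwarz inequality, with probability at least $1-2e^{-K}$,
$$\int e^{\Omega/2}\,\mathrm d\pi\le2\sqrt e.\tag{18}$$

**Holomorphic extension.** Put $\varsigma=\sqrt{1-\beta^2}$ and $\lambda=\varsigma(1+\tau)$. Bayes' rule gives
$$\mu_Z(y,\tau,\beta)=\frac{\int\theta\,e^{f}\,\mathrm d\pi}{\int e^{f}\,\mathrm d\pi},\qquad f=(\lambda\varsigma-1)\langle\theta,W'\rangle+\lambda\langle\theta,\varsigma y+\beta Z\rangle-\frac{\lambda^2-1}{2}\|\theta\|^2.$$

On $\mathcal D$, the exponent $f$ is holomorphic, and both $|\lambda\varsigma-1|$ and $|\lambda^2-1|$ are at most $Cc_0/r^2$. Also $\|\theta\|\le r\Omega$. It follows that $|f|\le Cc_0\Omega$.

For small $c_0$, convexity and (18) give
$$\Big|\int e^f\,\mathrm d\pi-1\Big|\le2Cc_0\int(e^{\Omega/2}-1)\,\mathrm d\pi\le\frac12,\qquad\int\|\theta\|\,|e^f|\,\mathrm d\pi\le r\int\Omega e^{\Omega/4}\,\mathrm d\pi\lesssim r.$$
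Both integrals in the quotient are holomorphic by dominated convergence, and the lemma follows. ∎

## B Proof of Theorem 2

We show that four Taylor coefficients of the output's moments cannot all be correct, and then convert this into a total variation bound.

**Step 1: reduction to one coordinate.** Let $\chi$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb E\chi=0$ and $\mathbb E\chi^2=\mathbb E\chi^3=2$. For real $|z|\le1/2$, take $X_0=(z\chi/u_1,0,\dots,0)$.

Put $\gamma_t=u_t^2/u_1^2$, and replace $A_{t,k}$ by $A_{t,k}/u_1^2$. The first coordinate $\xi_t$ of $u_tv_t/u_1$ obeys
$$\xi_t=W_t+\sum_{k>t}A_{t,k}\,G(\xi_k,\gamma_k),\qquad G(x,\gamma)=\partial_x\log\mathbb E\,e^{z\chi x-z^2\chi^2\gamma/2}.$$
Here $W_t$ is a scalar Brownian motion evaluated at time $\gamma_t\le1$. The corresponding target is the law of $z\chi+W_1$.

Let $\Delta$ be the supremum over $z$ of the total variation distance between $\xi_1$ and $z\chi+W_1$. It suffices to bound $\Delta$ from below.

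**Step 2: four incompatible conditions.** Let $H_j(x,\gamma)$ be the monic Hermite polynomials for variance $\gamma$. Expanding the logarithm gives
$$G=2z^2H_1+z^3H_2+z^4\Big(\tfrac{\mathbb E\chi^4}{6}H_3-2H_1H_2\Big)+z^5\Big(\tfrac{\mathbb E\chi^5}{24}H_4-H_2^2-\tfrac23H_1H_3\Big)+O(z^6).$$
Write $a_l=A_{1,l}$ and $H_{j,l}=H_j(W_l,\gamma_l)$. Then $\xi_1=W_1+\sum_{n=2}^5z^nF_n+O(z^6)$, where
$$F_2=2\sum_la_lW_l,\qquad F_3=\sum_la_lH_{2,l},$$
$$F_4=\sum_la_l\Big(4\sum_{k>l}A_{l,k}W_k+\tfrac{\mathbb E\chi^4}{6}H_{3,l}-2W_lH_{2,l}\Big),$$
$$F_5=\sum_la_l\Big(\sum_{k>l}A_{l,k}\big(2H_{2,k}+4W_lW_k\big)+\tfrac{\mathbb E\chi^5}{24}H_{4,l}-H_{2,l}^2-\tfrac23W_lH_{3,l}\Big).$$

Define
$$S_j=\sum_la_l\gamma_l^j,\qquad P=\sum_{k>l}a_lA_{l,k}\gamma_k,\qquad Q=\sum_{k,l}a_ka_l\min\{\gamma_k,\gamma_l\}.$$
Let $\epsilon_{j,n}$ be the expectation of the coefficient of $z^n$ in $\xi_1^j-(z\chi+W_1)^j$. Orthogonality of the Hermite polynomials gives
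$$\begin{aligned}\epsilon_{2,2}&=2\,\mathbb E[W_1F_2]-2=4S_1-2,\\ \epsilon_{3,3}&=3\,\mathbb E[W_1^2F_3]-2=6S_2-2,\\ \epsilon_{2,4}&=\mathbb E[F_2^2+2W_1F_4]=4Q+8P-8S_2,\\ \epsilon_{1,5}&=\mathbb E[F_5]=4P-2S_2.\end{aligned}$$

Let $\varphi(x)=\sum_la_l\mathbf 1\{\gamma_l\ge x\}$. Then
$$\frac{\epsilon_{2,4}}4-\frac{\epsilon_{1,5}}2+\frac{\epsilon_{3,3}}3-\frac{\epsilon_{2,2}}2=Q-2S_1+S_2+\frac13=\int_0^1\big(\varphi(x)-(1-x)\big)^2\,\mathrm dx\ge\frac1{12T^2}.\tag{19}$$
For the last inequality, note that $\varphi$ is constant on each of $T$ intervals that partition $[0,1]$. An interval of length $s$ contributes at least $s^3/12$.

**Step 3: from Taylor coefficients to total variation.** Let $K\ge5$ be an integer, and put $R=L+\sqrt K$ and $\Gamma=L+\max_t|W_t|$. By the reflection principle, $\max_t|W_t|$ has sub-Gaussian tails uniformly in $T$.

For real $|z|\le1/2$ we have $|G|\le1$. So both $|\xi_1|$ and $|z\chi+W_1|$ are at most $\Gamma$. Truncating at $CR$ yields, for $j\le3$,
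$$\big|\mathbb E\xi_1^j-\mathbb E(z\chi+W_1)^j\big|\lesssim R^3(\Delta+e^{-K}).\tag{20}$$

Now let $z$ and $x$ be complex, with $|z|\le c/\Gamma$ and $|x|\le\Gamma$. The expectation in the definition of $G$ is within $1/2$ of one, and $|G|\le1$. By induction, each $\xi_t$ is holomorphic in $z$ and bounded by $\Gamma$ on this disc. The coefficient of $z^n$ in $\xi_1^j$ therefore has modulus at most $\Gamma^3(\Gamma/c)^n$.

For every real $|z|\le1/2$, the Taylor polynomial of degree $K$ consequently approximates $\xi_1^j$ to within
$$(K+2)\,\Gamma^3(2\Gamma|z|/c)^{K+1}.$$
When $2\Gamma|z|\le c$, this follows by summing the tail of the series. Otherwise, bound the function and the $K+1$ terms separately.

For $|z|\le z_0:=c'/R$ with $c'$ small, the expectation of this remainder is $O(R^3e^{-K})$. Together with (20), this gives
$$\max_{|z|\le z_0}\Big|\sum_{n\le K}\epsilon_{j,n}z^n\Big|\lesssim R^3(\Delta+e^{-K}).$$

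Apply Markov's polynomial inequality on $[-z_0,z_0]$ at most five times. For $n\le5$ we obtain
$$|\epsilon_{j,n}|\lesssim(K^2/z_0)^5R^3(\Delta+e^{-K})\lesssim K^{14}L^8(\Delta+e^{-K}).$$
Substitute this into (19), and take $K=\lceil C\log(2LT)\rceil$ with $C$ large enough to absorb the term $e^{-K}$. The result is $\Delta\gtrsim T^{-2}L^{-8}\log^{-14}(2LT)$. ∎
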